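\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\msrX}{\mathcal{M}_+(\mathcal{X})}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KR}{\mathrm{KR}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\med}{med}

\title{Empirical Kantorovich-Rubinstein distance and plan on finite spaces:
A proof by pairwise cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
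\maketitle

\begin{abstract}
Hundrieser, Heinemann, Klatt, Struleva and Munk bounded the expected
$(p,C)$-Kantorovich-Rubinstein distance between a finitely supported measure and its
estimator. We give a short, self-contained proof of their theorem, with the same constants
and for all three of their sampling models. Surplus is cancelled against deficit, one pair
of points at a time, and the distance is bounded by an integral of the mass not yet
cancelled. No tree metric, closed formula or property of optimal plans is needed. For
independent weights, the same inequality yields an entropy integral bound without any
hierarchy of nets, at the price of a factor $\sqrt2$. We also give an elementary proof of
their stability bound for transport plans, with the optimal constant in the balanced case.
\end{abstract}

\section{Introduction}

Unbalanced optimal transport (UOT) compares measures whose total masses may differ, by
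allowing mass to stay unmatched for a fee. In imaging and in randomized computation such
measures are seen only through random counts, so one needs to know how far an estimated
measure lies from the true one.

For finite ground spaces this question is answered by \citet{HHKSM}. Their main result,
Theorem~2.5, bounds the expected Kantorovich-Rubinstein distance explicitly in terms of the
sampling parameters, the covering numbers of the space and the mass penalty. Their bounds for
barycenters are built on it. The purpose of this note is to derive that theorem directly from
the definition of the distance.

\subsection{Kantorovich-Rubinstein Quantities: Distance and Plan}

Throughout, $(\X,d)$ is a finite metric space and $\msrX$ is the set of non-negative
measures on it. For $\xi\in\mathbb{R}^\X$ we write $\xi(S)=\sum_{x\in S}\xi(x)$,
$\M(\xi)=\xi(\X)$ and $\|\xi\|=\sum_x|\xi(x)|$, and we put $\TV(\mu,\nu)=\|\mu-\nu\|$. The
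set $\Pi_\le(\mu,\nu)$ of \emph{sub-couplings} consists of the non-negative measures on
$\X\times\X$ whose marginals are at most $\mu$ and $\nu$. For $p\ge1$ and $C>0$, the
\emph{$(p,C)$-Kantorovich-Rubinstein distance} (KRD) is given by
\begin{equation}\label{eq:kr}
\KR_{p,C}^p(\mu,\nu)=\min_{\pi\in\Pi_\le(\mu,\nu)}\ \sum_{x,y\in\X}d^p(x,y)\pi(x,y)
+\frac{C^p}{2}\bigl(\M(\mu)+\M(\nu)-2\M(\pi)\bigr).
\end{equation}
The minimizers are the \emph{UOT plans}.

\subsection{On Deviation Bounds for Plug-in Estimators}

Bounds on empirical transport costs through covering numbers go back to \citet{Dudley}. For
general $p$ the standard method compares the two measures on nested partitions
\citep{DSS,BLG,FG}; see \citet[Proposition~1]{WB} for a general version and its history, and
\citet{CNR} for a textbook account. On finite spaces, \citet{SSZM} carry out the method by
dominating $d$ with a tree metric.

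\citet{HHKSM} follow this last route. They build an ultrametric tree over $\X$ and apply the
closed formula for the KRD on such trees due to \citet[Theorem~2.3]{HKM}, which extends a
formula of \citet{Kloeckner}. That formula carries the transport part of the argument. It
rests on a structural lemma about optimal plans, on a decomposition into subtrees that
depends on $C$, and on a transformation of each subtree that raises heights to the power $p$
and attaches a new root. The result is then treated in three regimes of $C$. More recently,
\citet{SHSM} obtained rates for point processes on general spaces, again by dyadic
partitioning.

Several ingredients below are borrowed. The successive projections onto nets are those of
\citet{BLG}, \citet{SSZM} and \citet{HHKSM}. Matching as much as possible inside growing
cells and counting what is left is classical; the version closest to ours is the proof of
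Theorem~1(ii) of \citet{HPPS}. The rule ``closest pairs first'' in Section~\ref{sec:nonets}
is the stable matching studied in that same paper. Following a single perturbation through an
annihilation dynamics is familiar from particle systems \citep[see, e.g.,][]{CRS}, and
\citet{YY} use the Efron--Stein inequality to analyze online greedy matching. The link between
monotonicity, conservation of mass and $\ell^1$-contraction is due to \citet{CT}.

\subsection{Contributions: Statistical Models and Deviation Bounds}

We establish the following.
\begin{enumerate}
\item[(\textsf{A})] Theorem~2.5 of \citet{HHKSM} with its exact constants
(Theorem~\ref{thm:main}), and its analogues for the other two sampling models
(Appendix~\ref{app:models}). The whole proof is in Appendix~\ref{app:main}. It uses only the
inequalities of Cauchy--Schwarz and Jensen.
\item[(\textsf{B})] A bound by an entropy integral whose statement and proof involve no
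nested partitions (Theorem~\ref{thm:nonets}). It can lose a factor $\sqrt2$, so it complements
(\textsf{A}) and does not replace it.
\item[(\textsf{C})] The stability and deviation bounds for plans in Section~3 of
\citet{HHKSM}, with smaller constants (Section~\ref{sec:plans}).
\end{enumerate}
Part (\textsf{A}) does not depend on the other two. We do not revisit the barycenter theorems
of that paper, which use the tree only through the bounds in (\textsf{A}) with $p=1$.

\subsubsection{Statistical models}

All we use about an estimator $\hat\mu$ of $\mu\in\msrX$ is that it is a random element of
$\msrX$ and that, for some finite $\sigma,\tau\ge0$,
\begin{equation}\label{eq:model}
\begin{gathered}
\E[\hat\mu]=\mu,\qquad \Cov(\hat\mu(x),\hat\mu(y))\le0\quad\text{for }x\ne y,\\
\sum_{x\in\X}\Var(\hat\mu(x))\le\sigma^2,\qquad \E[\TV(\hat\mu,\mu)]\le\tau .
\end{gathered}
\end{equation}
The principal example is the \emph{Poisson intensity model}. For $t>0$ and $s\in(0,1]$, take
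jointly independent $P_x\sim\mathrm{Poi}(t\mu(x))$ and $B_x\sim\mathrm{Ber}(s)$, and let
$\hat\mu_{t,s}(x)=B_xP_x/(st)$. We shall check that \eqref{eq:model} holds with
\begin{equation}\label{eq:poisson}
\sigma^2=\frac{\M(\mu)}{st}+\frac{1-s}{s}\sum_{x\in\X}\mu(x)^2,\qquad
\tau=2(1-s)\M(\mu)+\frac{s}{\sqrt t}\sum_{x\in\X}\sqrt{\mu(x)}.
\end{equation}
The \emph{multinomial} and \emph{Bernoulli} models are recalled in Appendix~\ref{app:models}.

\subsubsection{Summary of the argument}

Treat length as time. Let every pair of points cancel surplus against deficit once, at some
time no earlier than their distance. Mass that is cancelled at time $r\le C$ costs at most
$r^p/2$ per unit, and mass that survives until time $C$ costs $C^p/2$ per unit. Hence
\[
\KR_{p,C}^p(\hat\mu,\mu)\le\frac12\int_0^C(\text{mass left at time }r)\;pr^{p-1}\,dr .
\]
The process depends on neither $p$ nor $C$. If the pairs treated so far are those inside the
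cells of a fixed partition with $k$ cells, the expected mass left is at most $\sigma\sqrt k$.
The regimes of $C$ in the theorem merely record where the integral stops.

\section{Empirical Kantorovich-Rubinstein Distances}

We first state the deterministic inequality and then its statistical consequences. The proofs
are collected in Appendix~\ref{app:proofs}.

\subsection{Stability Bound via Pairwise Cancellation}

Let $\xi\in\mathbb{R}^\X$. To \emph{cancel} at a pair $\{x,y\}$ of distinct points means the
following. If $\xi(x)\xi(y)<0$, move both values towards zero by the amount
$|\xi(x)|\wedge|\xi(y)|$. Otherwise do nothing.

A \emph{schedule} assigns to each pair a time $\rho(x,y)\ge d(x,y)$. Starting from $\xi$, we
cancel at every pair once, in order of these times, with ties broken in a fixed order. Let
$\xi_r$ be the state after all pairs with $\rho(x,y)\le r$ have been treated.

Values only move towards zero and never cross it. Thus $\|\xi_r\|\le\|\xi\|$, and a treated
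pair never carries opposite signs again. In particular, for a partition $\mathcal S$ of $\X$,
\begin{equation}\label{eq:sign}
\|\xi_r\|=\sum_{S\in\mathcal S}|\xi_r(S)|
\qquad\text{if $\rho(x,y)\le r$ for every pair inside a cell of $\mathcal S$.}
\end{equation}

\begin{lemma}[Cancellation bound]\label{lem:cancel}
Let $\mu,\nu\in\msrX$ and $\xi=\mu-\nu$. For every schedule and all $p\ge1$, $C>0$,
\[
\KR_{p,C}^p(\mu,\nu)\le\frac12\int_0^C\|\xi_r\|\,pr^{p-1}\,dr .
\]
\end{lemma}

\subsection{$(p,C)$-Kantorovich-Rubinstein Deviation Bound}

The statement of the main theorem requires some notation. Fix a resolution $q>1$ and a depth
$L\in\mathbb N$. For $0\le j\le L$, put $\delta_j=q^{-j}\diam(\X)$ and let $Q_j\subset\X$ be
a smallest set such that every point of $\X$ is within distance $\delta_j$ of it. Note that
$|Q_0|=1$. Put $Q_{L+1}=\X$ and
\[
h(j)=\sum_{i=j}^L\delta_i=\frac{q^{1-j}-q^{-L}}{q-1}\diam(\X)\quad(0\le j\le L+1),
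\qquad h(-1)=\infty .
\]
The intervals $I_j=[2h(j),2h(j-1))$, $0\le j\le L+1$, partition $[0,\infty)$. Define
$n(r)=|Q_j|$ for $r\in I_j$.

\begin{theorem}[Expected deviation, integral form]\label{thm:integral}
If $\hat\mu$ satisfies \eqref{eq:model}, then for all $p\ge1$ and $C>0$,
\begin{equation}\label{eq:integral}
\E\bigl[\KR_{p,C}^p(\hat\mu,\mu)\bigr]\le
\frac12\int_0^C\min\bigl\{\tau,\ \sigma\sqrt{n(r)}\bigr\}\,pr^{p-1}\,dr .
\end{equation}
If $\M(\hat\mu)=\M(\mu)$ almost surely, the interval $I_0$ can be left out of the integral.
\end{theorem}

Integrating the step function gives the main theorem.

\begin{theorem}[Expected deviation, explicit form; \citealp{HHKSM}, Theorem~2.5]\label{thm:main}
Let $\mu\in\msrX$, let $\sigma,\tau$ be as in \eqref{eq:poisson}, and let $p\ge1$, $C>0$,
$q>1$ and $L\in\mathbb N$. For $1\le l\le L+1$ put
\[
A(l)=2^{p-1}\diam(\X)^p\Bigl(q^{-Lp}|\X|^{1/2}
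+\Bigl(\frac q{q-1}\Bigr)^p\sum_{j=l}^Lq^{p-jp}|Q_j|^{1/2}\Bigr).
\]
Then $\bigl(\E[\KR_{p,C}(\hat\mu_{t,s},\mu)]\bigr)^p\le\E[\KR^p_{p,C}(\hat\mu_{t,s},\mu)]$, and
\[
\E\bigl[\KR^p_{p,C}(\hat\mu_{t,s},\mu)\bigr]\le
\begin{cases}
\bigl(\tfrac{C^p}{2}-2^{p-1}h(0)^p+A(1)\bigr)\,\sigma,&\text{if }C\ge2h(0),\\[1ex]
A(l)\,\sigma,&\text{if }2h(l)\le C<2h(l-1),\\[1ex]
\tfrac{C^p}{2}\,\tau,&\text{for every }C.
\end{cases}
\]
When $p=1$, this remains true with $q/(q-1)$ replaced by $1$ in $A(l)$.
\end{theorem}

The original statement asserts the third bound for
$C\le2h(L)\vee\min_{x\ne y}d(x,y)$. This range may overlap the other two. No ambiguity
results, because the proof shows that the coefficients of $\sigma$ are at least $C^p/2$.

\begin{remark}
Nothing is lost by avoiding the tree formula. Suppose that $d$ is an ultrametric, so that the
closed balls of radius $r$ form a partition $\mathcal S_r$. The schedule $\rho=d$ gives
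$\|\xi_r\|=\sum_{S\in\mathcal S_r}|\mu(S)-\nu(S)|$. On the other hand, the objective in
\eqref{eq:kr} of any sub-coupling $\pi$ is at least
\[
\frac12\int_0^C\bigl(\M(\mu)+\M(\nu)-2\pi(\{d\le r\})\bigr)\,pr^{p-1}\,dr,
\]
and $\pi(\{d\le r\})\le\sum_{S\in\mathcal S_r}\mu(S)\wedge\nu(S)$. So Lemma~\ref{lem:cancel}
is an equality in this case. This is the formula of \citet{HKM} in integral form.
\end{remark}

\subsection{A Deviation Bound without Nested Nets}\label{sec:nonets}

The nets enter the proof of Theorem~\ref{thm:integral} only through the choice of schedule.
The most obvious schedule, $\rho=d$, needs no construction at all, and it works too. Let $K(r)$
be the least number of cells in a partition of $\X$ into sets of diameter at most $r$.

\begin{theorem}[Expected deviation via an entropy integral]\label{thm:nonets}
Suppose that $\hat\mu$ satisfies \eqref{eq:model} and has independent weights $\hat\mu(x)$, as
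in the Poisson and Bernoulli models. Then for all $p\ge1$ and $C>0$,
\[
\E\bigl[\KR^p_{p,C}(\hat\mu,\mu)\bigr]\le\frac{\sigma}{\sqrt2}\int_0^C\sqrt{K(r)}\,pr^{p-1}\,dr .
\]
\end{theorem}

Here the partitions at different scales are unrelated, and there is no resolution or depth to
choose. The partitions built in Appendix~\ref{app:main} show that $K(r)\le n(r)$. The bound is
therefore at most $\sqrt2$ times the first two bounds of Theorem~\ref{thm:main}, for all $q$
and $L$ at once. The factor $\sqrt2$ comes from a symmetrization. We are not aware of an
earlier statement of this inequality.

\section{Empirical Unbalanced Optimal Transport Plans}\label{sec:plans}

Let $\overline{\mathbf P}^*_{p,C}(\mu,\nu)$ be the set of UOT plans, and let
$\mathbf P^*_{p,C}(\mu,\nu)$ be the set of their restrictions to $\{d<C\}$. For measures of
equal mass and a cost $c\colon\X\times\X\to\mathbb R$, let $\tilde{\mathbf P}^*_c(\mu,\nu)$ be
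the set of optimal couplings. We write $\mathcal H_\TV$ for the Hausdorff distance with respect
to $\|\cdot\|$.

\begin{theorem}[Stability of plans]\label{thm:plans}
Let $\mu^1,\nu^1,\mu^2,\nu^2\in\msrX$ and $\Delta=\TV(\mu^1,\mu^2)+\TV(\nu^1,\nu^2)$. For all
$p\ge1$ and $C\ge0$,
\[
\mathcal H_\TV\bigl(\overline{\mathbf P}^*_{p,C}(\mu^1,\nu^1),
\overline{\mathbf P}^*_{p,C}(\mu^2,\nu^2)\bigr)
\le|\X|\bigl(\Delta+|\M(\mu^1-\mu^2)|+|\M(\nu^1-\nu^2)|\bigr),
\]
and the same holds for $\mathbf P^*_{p,C}$. If $\M(\mu^i)=\M(\nu^i)$ for $i=1,2$, then for
every cost $c$,
\[
\mathcal H_\TV\bigl(\tilde{\mathbf P}^*_c(\mu^1,\nu^1),\tilde{\mathbf P}^*_c(\mu^2,\nu^2)\bigr)
\le\bigl(|\X|-\tfrac12\bigr)\Delta .
\]
\end{theorem}

Theorems~3.1 and~3.4 of \citet{HHKSM} have the constants $4(|\X|+1)$ and $4|\X|$. They are
obtained by estimating a Lipschitz constant for general linear programs due to \citet{Li}. Our
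proof, in Appendix~\ref{app:plans}, uses instead the cycle exchange that is classical in the
sensitivity analysis of flows and integer programs \citep{GV,CGST}.

\begin{corollary}[Expected deviation of plans]
If $\hat\mu$ and $\hat\nu$ satisfy \eqref{eq:model} with constants $\sigma_\mu,\tau_\mu$ and
$\sigma_\nu,\tau_\nu$, then
\[
\E\Bigl[\sup_{p\ge1,\,C>0}\mathcal H_\TV\bigl(\mathbf P^*_{p,C}(\hat\mu,\hat\nu),
\mathbf P^*_{p,C}(\mu,\nu)\bigr)\Bigr]\le|\X|\,(\tau_\mu+\tau_\nu+\sigma_\mu+\sigma_\nu).
\]
\end{corollary}
\begin{proof}
The bound in Theorem~\ref{thm:plans} is free of $p$ and $C$. By \eqref{eq:model} we have
$\E|\M(\hat\mu-\mu)|\le\Var(\M(\hat\mu))^{1/2}\le\sigma_\mu$, and likewise for $\nu$.
\end{proof}

As $\sigma_\mu+\sigma_\nu\le\sqrt2\,(\sigma_\mu^2+\sigma_\nu^2)^{1/2}$, this implies
Theorem~3.2 of \citet{HHKSM}.

\begin{remark}
Remark~3.5 of that paper asks for the sharp dependence on $|\X|$ in the balanced bound. The
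constant $|\X|-\frac12$ is optimal. Take $\X=\{1,\dots,m\}$ with $m\ge2$ and $c(x,y)=(x-y)^2$.
Let $\mu^2=\nu^2$ be the counting measure. Obtain $\mu^1$ from it by deleting the atom at $m$,
and $\nu^1$ by deleting the atom at $1$. Every coupling of $\mu^1$ and $\nu^1$ has mean
displacement one, so by strict convexity the shift $x\mapsto x+1$ is the only optimal one. For
$\mu^2$ and $\nu^2$ the only optimal coupling is the identity. These plans are at distance
$2m-1$, while $\Delta=2$.
\end{remark}

\appendix

\section{Bounds for the Multinomial and Bernoulli Models}\label{app:models}

The proof of Theorem~\ref{thm:main} uses the Poisson model only through \eqref{eq:model}. For
the other models it therefore suffices to identify $\sigma$ and $\tau$.

\paragraph{Multinomial model.}
Here $\hat\mu$ is $\M(\mu)$ times the empirical measure of $N$ independent draws from
$\mu/\M(\mu)$. It is unbiased, with $\Var(\hat\mu(x))\le\M(\mu)\mu(x)/N$ and
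$\Cov(\hat\mu(x),\hat\mu(y))=-\mu(x)\mu(y)/N$ for $x\ne y$. So Theorem~\ref{thm:main} holds with
\[
\sigma=\M(\mu)N^{-1/2},\qquad \tau=N^{-1/2}\sqrt{\M(\mu)}\sum_{x\in\X}\sqrt{\mu(x)}.
\]
Since $\M(\hat\mu)=\M(\mu)$, the interval $I_0$ drops out and the first bound improves to
$A(1)\sigma$. This is Theorem~A.2 of \citet{HHKSM}.

\paragraph{Bernoulli model.}
Here $\mu(x)\in\{0,1\}$ and $\hat\mu(x)=B_x/s_x$, with $s_x\in(0,1]$ and independent
$B_x\sim\mathrm{Ber}(s_x\mu(x))$. The error at $x$ vanishes if $\mu(x)=0$. Otherwise it has
mean zero, variance $(1-s_x)/s_x$ and mean absolute value $2(1-s_x)$. So
Theorem~\ref{thm:main} holds with
\[
\sigma^2=\sum_{x\in\X}\frac{1-s_x}{s_x},\qquad \tau=2\sum_{x\in\X}(1-s_x).
\]
This is Theorem~B.2 of \citet{HHKSM}.

\section{Deferred Proofs}\label{app:proofs}

\subsection{Proof of the Deviation Bound via Pairwise Cancellation}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
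Let $m_e\ge0$ be the amount cancelled at the pair $e$. Build $\pi$ by placing $\mu\wedge\nu$ on
the diagonal and, for each pair $e$ with $\rho(e)\le C$ and $m_e>0$, sending the mass $m_e$ from
its positive point to its negative point. The marginals of $\pi$ fall short of $\mu$ and $\nu$
by the positive and the negative part of $\xi_C$, respectively. So $\pi$ is a sub-coupling, and
its objective in \eqref{eq:kr} is at most
\[
\sum_{e:\,\rho(e)\le C}\rho(e)^pm_e+\frac{C^p}2\|\xi_C\|
=\frac12\int_0^C\Bigl(2\sum_{e:\,r<\rho(e)\le C}m_e+\|\xi_C\|\Bigr)pr^{p-1}\,dr .
\]
The bracket equals $\|\xi_r\|$, because cancelling at $e$ lowers the norm by $2m_e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:integral}]
Let $T_{L+1}$ be the identity. For $j=L,\dots,0$, let $T_j$ be $T_{j+1}$ followed by a fixed
nearest-point map onto $Q_j$. Then $d(x,T_jx)\le\delta_L+\dots+\delta_j=h(j)$, and $T_0$ is
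constant. By the triangle inequality,
\[
\rho(x,y)=\min\{2h(j):T_jx=T_jy\}
\]
is a schedule. We run it from $\xi=\hat\mu-\mu$.

Let $r\in I_j$. Points identified by $T_i$ for some $i\ge j$ are also identified by $T_j$. The
pairs treated by time $r$ are therefore exactly those inside a fibre $S$ of $T_j$. Cancelling
inside a fibre does not change its total, so \eqref{eq:sign} gives
$\|\xi_r\|=\sum_S|\xi(S)|$. There are at most $|Q_j|=n(r)$ fibres, and they are not random. By
Cauchy--Schwarz and \eqref{eq:model},
\[
\E\|\xi_r\|\le\sum_S\sqrt{\Var(\hat\mu(S))}
\le\Bigl(n(r)\sum_S\Var(\hat\mu(S))\Bigr)^{1/2}\le\sigma\sqrt{n(r)} .
\]
Also $\E\|\xi_r\|\le\E\|\xi\|\le\tau$. Taking expectations in Lemma~\ref{lem:cancel} proves
\eqref{eq:integral}. For $r\in I_0$ the only fibre is $\X$, so
$\|\xi_r\|=|\M(\hat\mu)-\M(\mu)|$. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
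We first verify \eqref{eq:model}. The weights of $\hat\mu_{t,s}$ are independent. With
$a=\mu(x)$, the weight at $x$ has mean $a$ and second moment $a/(st)+a^2/s$, which gives
$\sigma$. Conditioning on $B_x$ and writing $P_x/t-sa=(1-s)P_x/t+s(P_x/t-a)$, we find
\[
\E|\hat\mu_{t,s}(x)-a|=(1-s)a+\E|P_x/t-sa|\le2(1-s)a+s\sqrt{a/t},
\]
which gives $\tau$.

The first inequality of the theorem is Jensen's. Bounding the minimum in \eqref{eq:integral}
by $\tau$ gives $C^p\tau/2$. For the other two cases we bound it by $\sigma\sqrt{n(r)}$ and
estimate $\frac12\int_0^C\sqrt{n(r)}\,pr^{p-1}\,dr$, a number that is at least $C^p/2$. If
$C\in I_l$, only the intervals $I_j$ with $j\ge l$ contribute:
\begin{itemize}
\item $I_{L+1}$ contributes at most $2^{p-1}\delta_L^p|\X|^{1/2}$.
\item For $1\le j\le L$, $I_j$ contributes at most
$2^{p-1}\bigl(h(j-1)^p-h(j)^p\bigr)|Q_j|^{1/2}$. The difference is at most
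$h(j-1)^p\le(\frac q{q-1})^p\delta_{j-1}^p$, and it equals $\delta_{j-1}$ if $p=1$.
\item If $C\ge2h(0)$, then $I_0$ contributes $C^p/2-2^{p-1}h(0)^p$.
\end{itemize}
Since $\delta_{j-1}^p=q^{p-jp}\diam(\X)^p$, these terms add up to the stated constants.
\end{proof}

\subsection{Proof of the Deviation Bound without Nested Nets}

We use the Efron--Stein inequality \citep[Theorem~3.1]{BLM}. If $Y$ has independent
coordinates, $f(Y)$ is square integrable, and $Y^{(i)}$ is $Y$ with its $i$-th coordinate
replaced by an independent copy, then
$\Var(f(Y))\le\frac12\sum_i\E[(f(Y)-f(Y^{(i)}))^2]$.

\begin{proof}[Proof of Theorem~\ref{thm:nonets}]
\emph{Step 1. Symmetrization.}
Let $\hat\mu'$ be an independent copy of $\hat\mu$, and run the schedule $\rho=d$ from
$\xi=\hat\mu-\hat\mu'$. The coordinates of $\xi$ are independent and symmetric, and their
variances sum to at most $2\sigma^2$. Let $\pi\in\Pi_\le(\hat\mu,\hat\mu')$ be the sub-coupling
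from the proof of Lemma~\ref{lem:cancel}. Then $\E[\pi\mid\hat\mu]\in\Pi_\le(\hat\mu,\mu)$. As
the objective in \eqref{eq:kr} is linear in $(\pi,\mu,\nu)$,
\[
\E\bigl[\KR^p_{p,C}(\hat\mu,\mu)\bigr]\le\frac12\int_0^C\E\|\xi_r\|\,pr^{p-1}\,dr .
\]

\emph{Step 2. Effect of one coordinate.}
With $\med$ denoting the median, a cancellation replaces the two values $(a,b)$ by
\[
\bigl(\med(0,a,a+b),\ \med(0,b,a+b)\bigr).
\]
This map is odd, is non-decreasing in both arguments and preserves the sum. The composition
$\xi\mapsto\xi_r$ has the same three properties. Oddness gives $\E[\xi_r]=0$. By the other two,
raising one coordinate of $\xi$ by $u\ge0$ adds to $\xi_r$ a non-negative vector of total mass
$u$. So if $\xi^{(x)}$ is $\xi$ with the coordinate $x$ resampled, then for every partition
$\mathcal S$,
\[
\sum_{S\in\mathcal S}\bigl(\xi_r(S)-\xi^{(x)}_r(S)\bigr)^2
\le\|\xi_r-\xi_r^{(x)}\|^2=\bigl(\xi(x)-\xi^{(x)}(x)\bigr)^2 .
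\]
Apply the Efron--Stein inequality to each $\xi_r(S)$ and sum over $S$. This gives
\[
\sum_{S\in\mathcal S}\E[\xi_r(S)^2]\le\sum_{x\in\X}\Var(\xi(x))\le2\sigma^2 .
\]

\emph{Step 3. Choice of the partition.}
For each $r$, let $\mathcal S$ consist of $K(r)$ cells of diameter at most $r$. By
\eqref{eq:sign} and Cauchy--Schwarz,
$\E\|\xi_r\|=\sum_S\E|\xi_r(S)|\le\sigma\sqrt{2K(r)}$. Insert this in Step~1.
\end{proof}

\subsection{Proof of the Stability Bound for Plans}\label{app:plans}

A \emph{flow} with supply $b$ on a finite directed graph is a non-negative function on the arcs
whose net outflow at each vertex $v$ equals $b(v)$.

\begin{lemma}\label{lem:flow}
Fix arc costs $c$ on a directed graph with $k$ vertices. Let $f$ be a minimum-cost flow with
supply $b^1$, and suppose that a minimum-cost flow with supply $b^2$ exists. Then one such
flow $g$ satisfies $\|g-f\|\le\frac{k-1}2\|b^1-b^2\|$.
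\end{lemma}

\begin{proof}
Among the minimum-cost flows with supply $b^2$, which form a closed set, let $g$ be closest to
$f$. Keep the arcs with $g>f$, reverse those with $g<f$ and discard the rest.

Suppose that the resulting graph has a directed cycle. Let $\gamma$ be the sign of $g-f$ on its
arcs and zero elsewhere, so that $\gamma$ has zero net outflow at every vertex. For small
$\varepsilon>0$, both $f+\varepsilon\gamma$ and $g-\varepsilon\gamma$ lie between $f$ and $g$ on
every arc. They are thus flows with supplies $b^1$ and $b^2$. Optimality of $f$ and $g$ forces
$\langle c,\gamma\rangle=0$. Then $g-\varepsilon\gamma$ is optimal and closer to $f$, a
contradiction.

The graph is therefore acyclic. Label its vertices with the values
$\varphi=-\frac{k-1}2,-\frac{k-3}2,\dots,\frac{k-1}2$ so that $\varphi$ increases along each of
its arcs. Summing over the original arcs $(u,v)$, we get
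\[
\|g-f\|\le\sum_{(u,v)}(g-f)(u,v)\bigl(\varphi(v)-\varphi(u)\bigr)
=\sum_v\varphi(v)(b^1-b^2)(v)\le\frac{k-1}2\|b^1-b^2\| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plans}]
Take $\X$ together with a copy $\X'$, all arcs $x\to y'$, and the supplies $b(x)=\mu(x)$ and
$b(y')=-\nu(y)$. The flows are the couplings of $\mu$ and $\nu$, so Lemma~\ref{lem:flow} with
$k=2|\X|$ gives the balanced bound.

For the unbalanced bound, give the arc $x\to y'$ the cost $d^p(x,y)-C^p$. Add a vertex $o$ with
supply $\M(\nu)-\M(\mu)$, and arcs $x\to o$ and $o\to y'$ of cost zero to carry the unmatched
mass. Flows now correspond to sub-couplings, and their cost differs from the objective in
\eqref{eq:kr} by a constant. Apply Lemma~\ref{lem:flow} with $k=2|\X|+1$. Finally, restricting
to the arcs $x\to y'$, or further to $\{d<C\}$, does not increase distances.
\end{proof}

\end{document}
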